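# Lower Bounds on the Excess MSE of Generalized Cross Validation and Other Variance-Free Estimators for Regularized System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized cross validation (GCV) and Stein's unbiased risk estimator (SURE) asymptotically select the same hyperparameter, although only SURE uses the noise variance. We determine how far this equivalence extends to the mean squared error (MSE) of the tuned model. We consider FIR models of fixed order, a nondegenerate optimal hyperparameter and persistently exciting inputs with five empirical moments. With $N$ data, the optimal hyperparameter improves on least squares by a term of order $1/N$. For i.i.d. noise with three moments, GCV and SURE differ at this order by an explicit skewness term. With $p\in[2,3)$ moments, the MSE of GCV differs from that of least squares by $o(N^{2-p})$, and this rate is sharp. For bounded i.i.d. noise, no optimally tuned function of the least squares estimate and the residual norm improves on GCV in the local minimax sense. For dependent white noise, every variance-free estimator that is optimally tuned in mean square under Gaussian noise can lose almost $N^{-1/2}$, while SURE is unaffected.

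**Keywords:** Regularized system identification, Generalized cross-validation, Excess mean squared error, Unknown noise variance, Lower bounds

## 1. INTRODUCTION

Kernel-based regularization (Pillonetto and De Nicolao, 2010; Chen et al., 2012) is now a standard way to estimate impulse responses; see Pillonetto et al. (2014) for a survey. The user chooses a family of kernel matrices and then estimates its hyperparameter from the data.

The asymptotic theory of the second step is well developed. Mu et al. (2018a) showed that SURE converges to the hyperparameter that is best for the prediction MSE. Mu et al. (2018b) proved the same for GCV under white noise of finite variance, and suggested that GCV may be preferable because it does without the noise variance. Ju et al. (2021) studied the limiting distribution of the GCV hyperparameter, and Mu and Chen (2024) treated other forms of cross validation.

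These results concern the hyperparameter. The MSE of the tuned model was studied by Ju et al. (2025), who introduced the excess MSE over least squares and evaluated it for SURE and GCV under Gaussian noise. Chen and Zheng (2026) build on this criterion, and list unknown noise variance and non-Gaussian noise among the cases left for further study.

This paper asks whether the theorem of Mu et al. (2018b) can be strengthened from hyperparameters to the MSE, either for GCV or for some other method that does not know the variance. Let $\mathcal E_N$ be $N$ times the excess MSE, so that the benefit of regularization is of order one. Under Assumptions 1 and 2 below, we prove the following.

1. For i.i.d. noise with three moments, the limits of $\mathcal E_N$ for GCV and SURE differ by a term proportional to the third noise moment and the input mean (Theorem 1). When nonzero, this term dominates at high signal-to-noise ratio.
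2. Three moments are needed. With $p\in[2,3)$ moments, the sharp bound for GCV is $\mathcal E_N=o(N^{3-p})$, for every admissible input, kernel and system (Theorem 2).
3. For bounded i.i.d. noise, the limit for GCV is a local minimax lower bound for all optimally tuned, variance-free estimators that share its rotation invariance. If the skewness coefficient is nonzero, they all need three moments (Theorem 3).
4. Consider any variance-free estimator that is optimally tuned in mean square under Gaussian noise. Some dependent white noise makes its $\mathcal E_N$ exceed any prescribed $o(\sqrt N)$ sequence infinitely often, while that of SURE converges (Theorem 4).

It is known from approximations for explicit shrinkage formulas that skewness affects their risk (Ullah et al., 1983). Theorem 1 identifies this effect for kernel tuning. The main contributions are the sharp rates and the lower bounds. The proofs use two classical ideas: isolating one large summand (Nagaev, 1979), and integrating by parts against a smooth prior (Gill and Levit, 1995).

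Section 2 fixes the setting. Section 3 analyzes GCV and SURE, and Section 4 proves the lower bounds. Section 5 gives an example and Section 6 concludes.

## 2. REGULARIZED FIR MODEL ESTIMATION

### 2.1 Problem Statement

Consider the finite impulse response (FIR) system of fixed order $n$,
$$y(t)=\phi^T(t)\theta_0+v(t),\qquad \phi(t)=[u(t-1),\dots,u(t-n)]^T,$$
for $t=1,\dots,N$, or $Y=\Phi\theta_0+V$. The input is deterministic. The noise is white, that is, uncorrelated with mean zero and variance $\sigma^2\in(0,\infty)$. Independence is assumed only where stated.

**Assumption 1.** As $N\to\infty$,
$$\Sigma_N=\frac{\Phi^T\Phi}{N}\to\Sigma\succ0,\qquad \frac1N\sum_t\phi(t)\to\bar\phi,\qquad \frac1N\sum_t\|\phi(t)\|^5=O(1).$$

Every entry of $\bar\phi$ is the mean of the input. We take $N$ sufficiently large throughout and write $\|x\|_N^2=x^T\Sigma_Nx$. The letter $C$ denotes positive constants, and $a\asymp b$ means $1/C\le a/b\le C$.

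Let $\widehat\theta$ be the least squares (LS) estimate, and put
$$\epsilon=\widehat\theta-\theta_0=\frac1N\sum_t\psi_tv(t),\qquad \psi_t=\Sigma_N^{-1}\phi(t),\qquad \widehat\sigma^2=\frac{\|Y-\Phi\widehat\theta\|^2}{N-n}.$$
Then $E\epsilon=0$ and $NE\epsilon\epsilon^T=\sigma^2\Sigma_N^{-1}$.

### 2.2 Regularized Least Squares and Excess MSE

The regularized estimate with kernel matrix $P$ is
$$\widehat\theta^{\rm R}=P\Phi^T(\Phi P\Phi^T+\sigma^2I_N)^{-1}Y,\qquad \Phi\widehat\theta^{\rm R}=HY.$$
The prediction MSE of an arbitrary estimator $\widetilde\theta$ is $\mathrm{MSEy}(\widetilde\theta)=E\|\Phi(\widetilde\theta-\theta_0)\|^2+N\sigma^2$. We study
$$\mathcal E_N(\widetilde\theta)=N\big(\mathrm{MSEy}(\widetilde\theta)-\mathrm{MSEy}(\widehat\theta)\big)=N^2EL,\qquad L=\|\widetilde\theta-\theta_0\|_N^2-\|\epsilon\|_N^2 .$$
Thus $\mathcal E_N>0$ means that $\widetilde\theta$ is worse than LS. With $d=\widehat\theta-\widetilde\theta$ and $b=N\Sigma_Nd$,
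$$N^2L=b^T\Sigma_N^{-1}b-2N\epsilon^Tb.\tag{1}$$
For $\widehat\theta^{\rm R}$ we have
$$b=\sigma^2\big(P+\sigma^2\Sigma_N^{-1}/N\big)^{-1}\widehat\theta.\tag{2}$$
Hence, for fixed $P\succ0$ and every white noise,
$$\mathcal E_N(\widehat\theta^{\rm R})\to W_y(P)=\sigma^4\theta_0^TP^{-1}\Sigma^{-1}P^{-1}\theta_0-2\sigma^4\mathrm{Tr}(\Sigma^{-1}P^{-1}).$$

### 2.3 Kernel Design

We take $P(\eta)=cK(\alpha)$ with $\eta=[c,\alpha]\in\Omega=[0,\infty]\times\mathcal A$, where $c=\infty$ gives LS. The set $\mathcal A$ is compact, and $K$ is smooth and positive definite near it. This covers ridge regression, where $\alpha$ is absent. It also covers the TC and DC kernels of Chen et al. (2012), with shape parameters in compact subsets of their open ranges.

**Assumption 2.** We have $\theta_0\ne0$, and $W_y(P(\eta))$ has a unique minimizer $\eta^*_{\rm y}$, which is interior and has a nonsingular Hessian.

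For a fixed $K$, this holds at every $\theta_0\neq0$. The minimizer does not depend on $\sigma$. By the implicit function theorem, the assumption persists near $\theta_0$ and $\eta_{\rm y}^*(\theta)$ is smooth there. Define
$$\beta(\theta)=P(\eta^*_{\rm y}(\theta))^{-1}\theta,\qquad X=\beta^T\Sigma^{-1}\beta-2\mathrm{Tr}(\Sigma^{-1}D),\qquad \kappa=\bar\phi^T\Sigma^{-1}\beta,$$
where $D$ is the Jacobian of $\beta$. Omitted arguments equal $\theta_0$. We call the estimate with kernel $P(\eta_{\rm y}^*)$ the *oracle*.

## 3. HYPERPARAMETER ESTIMATION

### 3.1 The GCV and SURE Estimators

The estimates $\widehat\eta_{\rm Sy}$ and $\widehat\eta_{\rm GCV}$ are measurable minimizers over $\Omega$ of
$$\mathcal F_{\rm Sy}=\|Y-\Phi\widehat\theta^{\rm R}\|^2+2\sigma^2\mathrm{Tr}(H),\qquad \mathcal F_{\rm GCV}=\frac{\|Y-\Phi\widehat\theta^{\rm R}\|^2}{(1-\mathrm{Tr}(H)/N)^2}.$$
Denote the resulting models by $\widehat\theta^{\rm Sy}$ and $\widehat\theta^{\rm GCV}$. The latter does not depend on $\sigma^2$, which is absorbed by $c$. Our starting point is the following result, stated in the present setting.

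**Lemma 1.** (Mu et al., 2018a,b) For i.i.d. noise, $\widehat\eta_{\rm Sy}\to\eta^*_{\rm y}$ and $\widehat\eta_{\rm GCV}\to\eta^*_{\rm y}$ almost surely.

To take expectations, we need bounds that hold for all data. Put $\tau=\widehat\sigma^2/N$ for GCV and $\tau=\sigma^2/N$ for SURE. We also allow SURE with another value $s\geq 0$ in place of $\sigma^2$ in its penalty, and then put $\tau=s/N$.

**Lemma 2.** Under Assumptions 1 and 2, these estimators satisfy, for all data,
$$\|d\|\asymp\min\{\|\widehat\theta\|,\tau/\|\widehat\theta\|\}\le\sqrt\tau,\qquad L\le2\|\theta_0\|_N^2-\tfrac12\|d\|_N^2,\tag{3}$$
with $d=0$ if $\tau=0$ or $\widehat\theta=0$. Moreover, there are $r_0>0$ and deterministic $\beta_N\to\beta$, $D_N\to D$ such that
$$|L-\ell_N(\epsilon,\tau)|\le C\tau(\|\epsilon\|+\sqrt\tau)^3\quad\text{if }\|\epsilon\|\le r_0,\ \tau\le r_0,\tag{4}$$
where
$$\ell_N(\epsilon,\tau)=-2\tau\epsilon^T\beta_N-2\tau\epsilon^TD_N\epsilon+\tau^2\beta_N^T\Sigma_N^{-1}\beta_N .$$
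The constants do not depend on the noise.

**Proof.** The cases $\tau=0$ and $\widehat\theta=0$ are immediate. Otherwise, put $\bar c=N\tau c/\sigma^2$ and
$$Q=(\bar cK(\alpha)+\tau\Sigma_N^{-1})^{-1},\qquad M=\tau\Sigma_N^{-1}Q .$$
Then $d=M\widehat\theta$, $\mathrm{Tr}(H)=n-\mathrm{Tr}(M)$, and the residual sum of squares is $(N-n)\widehat\sigma^2+N\|d\|_N^2$.

Let $h=0$ for SURE and $h=1/(N-n)$ for GCV, and put $\omega=h\tau$. Each criterion is an increasing affine function of
$$J=\frac{q-2r-\omega r^2}{(1+\omega r)^2},\qquad q=\widehat\theta^TQ\Sigma_N^{-1}Q\widehat\theta,\quad r=\mathrm{Tr}(\Sigma_N^{-1}Q).$$
For GCV this follows from $1+\omega J=(1+\omega q)/(1+\omega r)^2$.

The matrix $M$ is self-adjoint for $\|\cdot\|_N$. Its eigenvalues are $\tau/(\tau+\bar c\lambda_i)$, where the $\lambda_i\asymp1$ are the eigenvalues of $\Sigma_NK(\alpha)$. They lie in $[0,1]$ and have bounded ratios. With $w=\mathrm{Tr}(M)$, it follows that
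$$w\|\widehat\theta\|_N/C\le\|d\|_N\le w\|\widehat\theta\|_N,\qquad \tau J=\frac{\|d\|_N^2/\tau-2w-hw^2}{(1+hw)^2}.$$
Here $hw\le1$, and $w$ takes every value in $[0,n]$ as $\bar c$ varies.

The choice $w=w_0:=\min\{1,\tau/\|\widehat\theta\|_N^2\}$ gives $\tau J\le-w_0/4$. A minimizer therefore satisfies $3w\ge w_0/4$ and $\|d\|_N^2\le3\tau w$. Hence $w\asymp w_0$, which proves the first part of (3). Since $\widehat\theta^T\Sigma_Nd\ge\|d\|_N^2$, we also have $L\le-\|d\|_N^2+2\theta_0^T\Sigma_Nd$, which gives the second part.

For small $\epsilon$ and $\tau$ we obtain $r=w/\tau\asymp1$. The minimizing $\bar c$ thus lies in a fixed compact subset of $(0,\infty)$. There $J$ is smooth in all its arguments, and it equals $W_y/\sigma^4$ at $(\widehat\theta,\Sigma_N,\tau,\omega)=(\theta_0,\Sigma,0,0)$. By Assumption 2 and the implicit function theorem, the global minimizer is unique and smooth in these four variables near that point. Consequently,
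$$Q\widehat\theta=\beta_N+D_N\epsilon+O(\|\epsilon\|^2+\tau).$$
Substituting $b=N\tau Q\widehat\theta$ in (1) gives (4). ■

**Remark 1.** GCV does estimate the variance, implicitly. Treat $\tau$ and $\omega$ as separate variables, set $\tau=0$, and let $q_1,r_1$ be the values of $q,r$ at $\bar c=1$. Minimizing over $\bar c$ gives $\bar c=q_1/r_1$ and $1+\omega J=(1+\omega r_1^2/q_1)^{-1}$. So at $\tau=0$ the minimizer over $[\bar c,\alpha]$ does not depend on $\omega$. By smoothness, the hyperparameters of GCV and of SURE with $s=\widehat\sigma^2$ differ by $O(\omega\tau)$. For i.i.d. noise this is $O(N^{-3})$ almost surely.

### 3.2 Noise with Three Moments

For i.i.d. noise and a fixed $\gamma>0$, let $v'=v\,1\{|v|\le\gamma N\}$ and
$$A_N=E|v'|^3,\qquad B_N=NE[v^2;|v|>\gamma N].$$

**Lemma 3.** Let Assumptions 1 and 2 hold. There are constants $C,\Gamma$, independent of $\gamma$ and of the noise law, such that for every i.i.d. white noise
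$$\mathcal E_N(\widehat\theta^{\rm GCV})=\sigma^4X-2\kappa E(v')^3+R_N+T_N+o(A_N+B_N),$$
where
$$|R_N|\le C(\gamma+\gamma^2)A_N,\qquad |T_N|\le CB_N .$$
If $\gamma\ge\Gamma$, then also $T_N\le-B_N/C$.

**Proof.** Terms written as $O(\cdot)$ or $o(\cdot)$ may depend on $\gamma$ and the noise. Note that $\liminf A_N>0$.

Put $S=\|V\|^2/N^2$ and $\varrho=\|\epsilon\|+\sqrt S$. Since $\tau=(NS-\|\epsilon\|_N^2)/(N-n)$, we have $\tau\le2S$ and $|\tau-S|\le C\varrho^2/N$. Lemma 2 gives, for all data,
$$|L|\le C\varrho^2,\qquad |L-\ell_N(\epsilon,S)|\le C(\varrho^5+\varrho^3/N).\tag{5}$$
Indeed, the second bound follows from (4) for small $\varrho$. Otherwise both $|L|$ and $|\ell_N|$ are at most $C\varrho^5$.

We use Rosenthal's (1970) inequalities. For independent $\xi_t$,
$$E\Big|\sum\xi_t\Big|^k\le C_k\Big(m^k+\sum E|\xi_t|^k\Big).$$
Here $m^2=\sum E\xi_t^2$ for centered variables and $k\ge2$, and $m=\sum E\xi_t$ for nonnegative variables and $k\ge1$.

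Let primes denote quantities computed from the noise $v'$. As $Ev'=o(1/N)$, these inequalities give
$$E(\varrho')^k\le O(N^{-k/2})+CN^{1-k}E|v'|^k,\qquad2\le k\le5.\tag{6}$$

*Step 1: truncated noise.* Expanding the sums and using independence,
$$\begin{aligned}
N^2E[S'\epsilon']&=\Sigma^{-1}\bar\phi\,E(v')^3+o(A_N),\\
N^2E[(S')^2]&=\sigma^4+E(v')^4/N+o(1),\\
N^2E[S'\epsilon'\epsilon'^T]&=\big(\sigma^4+E(v')^4/N\big)\Sigma_N^{-1}+o(A_N).
\end{aligned}$$
Moreover, $E(v')^4/N\le\gamma A_N$ and $E|v'|^5/N^2\le\gamma^2A_N$. By (5) and (6),
$$N^2EL'=\sigma^4X-2\kappa E(v')^3+R_N+o(A_N),$$
with $R_N$ as stated.

*Step 2: reduction to one large value.* Let $\mathcal T=\{t:|v(t)|>\gamma N\}$. Then $L=L'$ if $\mathcal T$ is empty, and
$$E|\mathcal T|\le B_N/(\gamma N)^2=O(1/N).$$
Uniformly in $t$, we have $E[(\varrho')^2\mid t\in\mathcal T]=O(1/N)$. Therefore $N^2E[(\varrho')^2;\mathcal T\ne\emptyset]=O(B_N/N)$.

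With $z_t=(1+\|\psi_t\|)|v(t)|/N$, we also have
$$\varrho\le\varrho'+\sum_{t\in\mathcal T}z_t,\qquad N^2E\sum_{t\in\mathcal T}z_t^2\le CB_N .$$
If $|\mathcal T|\ge2$, then $(\sum_{\mathcal T}z_t)^2\le2(|\mathcal T|-1)\sum_{\mathcal T}z_t^2$. Independence now gives $N^2E[\varrho^2;|\mathcal T|\ge2]=O(B_N/N)$. By (5),
$$N^2E(L-L')=T_N+O(B_N/N),\qquad T_N=N^2\sum_tE[L;\mathcal T=\{t\}],$$
and $|T_N|\le CB_N$ for large $N$.

*Step 3: the sign of $T_N$.* The average of $\|\psi_t\|^2$ tends to $\mathrm{Tr}(\Sigma^{-1})>0$, and that of $\|\psi_t\|^5$ is bounded. So, for some $C_1$, a fixed positive fraction of the indices satisfy $1/C_1\le\|\psi_t\|\le C_1$.

Take such a $t$ and condition on $v(t)$, with $x=|v(t)|/N>\gamma\ge\Gamma$. The event $\{\mathcal T=\{t\},\varrho'\le1\}$ has conditional probability $1-o(1)$, uniformly in $t$ and $x$. On this event, for $\Gamma$ large enough, $\|\widehat\theta\|\asymp x$ and $\tau\ge x^2/2$. Thus $\|d\|\ge x/C$ by (3). The second part of (3) now yields
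$$T_N\le-B_N/C+CN^2E|\mathcal T|\le-B_N/C+CB_N/\gamma^2 .$$
Enlarging $\Gamma$ completes the proof. ■

**Theorem 1.** Let Assumptions 1 and 2 hold and let the noise be i.i.d. If $E|v|^{5/2}<\infty$, then
$$\mathcal E_N(\widehat\theta^{\rm Sy})\to\sigma^4X.$$
If $E|v|^3<\infty$ and $\mu_3=Ev^3$, then
$$\mathcal E_N(\widehat\theta^{\rm GCV})\to\sigma^4X-2\mu_3\kappa.\tag{7}$$
For a fixed law of $v/\sigma$, both limits are locally uniform in $(\theta_0,\sigma)$.

**Proof.** For GCV we have $A_N\le E|v|^3$, $B_N\to0$ and $E(v')^3\to\mu_3$. Let $N\to\infty$ and then $\gamma\to0$ in Lemma 3.

For SURE, $\tau=\sigma^2/N$ and $N^2E\ell_N(\epsilon,\tau)\to\sigma^4X$. By (3), $\|\epsilon\|\|d\|\le C(\tau+\sqrt\tau)$, so $N^2|L|\le CN^{3/2}$. On $\{\|\epsilon\|>r_0\}$ we also have $N^2|\ell_N|\le CN\|\epsilon\|^2$. Together with (4), this gives, for every white noise,
$$\big|\mathcal E_N(\widehat\theta^{\rm Sy})-\sigma^4X\big|\le CNE\min\{\|\epsilon\|^2,\|\epsilon\|^3\}+CN^{3/2}\Pr(\|\epsilon\|>r_0)+o(1).\tag{8}$$
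If $E|v|^{5/2}<\infty$, the first term is at most $CNE\|\epsilon\|^{5/2}=O(N^{-1/4})$. By (6) with $\gamma=1$ and dominated convergence,
$$\Pr(\|\epsilon\|>r_0)\le N\Pr(|v|>N)+CE(\varrho')^5=o(N^{-3/2}).$$
All the bounds used are uniform in a small neighborhood of $(\theta_0,\sigma)$. ■

**Remark 2.** The oracle gain and $\sigma^4X$ are of order $\sigma^4$, whereas $\mu_3$ is of order $\sigma^3$. So if $\mu_3\kappa\ne0$ and $\sigma$ is small, the last term of (7) decides whether GCV is better or worse than LS.

### 3.3 Noise with Fewer than Three Moments

**Theorem 2.** Let Assumptions 1 and 2 hold, let the noise be i.i.d., and write $\mathcal E_N=\mathcal E_N(\widehat\theta^{\rm GCV})$. Let $2\le p<3$ and let $\rho_N>0$ tend to zero.

(a) If $E|v|^p<\infty$, then $\mathcal E_N=o(N^{3-p})$.

(b) For some symmetric noise with $E|v|^p<\infty$, we have $\mathcal E_N\le-\rho_NN^{3-p}$ infinitely often.

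(c) If $\kappa\ne0$, then for some noise with $E|v|^p<\infty$, we have $\mathcal E_N\ge\rho_NN^{3-p}$ infinitely often.

(d) There are $2<\nu_0<5/2<\nu_1<3$ such that the following holds whenever $x^\nu\Pr(|v|>x)$ has a finite positive limit. If $2<\nu<\nu_0$, then $\mathcal E_N\asymp-N^{3-\nu}$. If $\nu_1<\nu<3$, $\kappa\ne0$ and $\kappa v$ is bounded above, then $\mathcal E_N\asymp N^{3-\nu}$.

**Proof.** For (a), take $\gamma=1$ in Lemma 3. Dominated convergence gives
$$A_N+B_N=E\min\{|v|^3,Nv^2\}=o(N^{3-p}).$$

For the other parts we use two consequences of Lemma 3, valid along sequences with $A_N+B_N\to\infty$. For $\gamma=\Gamma$,
$$\mathcal E_N\le CA_N-B_N/C+o(A_N+B_N).\tag{9}$$
If $\kappa\ne0$, fix $\gamma_0>0$ so small that $|R_N|\le|\kappa|A_N$ for $\gamma=\gamma_0$. When $\kappa v$ is bounded above, $-\kappa E(v')^3=|\kappa|A_N+O(1)$. Hence, for $\gamma=\gamma_0$,
$$\mathcal E_N\ge|\kappa|A_N-CB_N+o(A_N+B_N).\tag{10}$$

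Put $\lambda_k=2^{-k^2}$ for $k\geq1$. Choose increasing integers $N_k$ with $\rho_{N_k}\le\lambda_k/k$ and $\lambda_kN_k^{3-p}\ge kN_{k-1}^3$.

For (b), divide mass $\lambda_kN_k^{-p}$ equally between $\pm2\Gamma N_k$, and put the remaining mass at zero. The $p$th moment is finite. At $N=N_k$ and $\gamma=\Gamma$, we have $B_N\ge4\Gamma^2\lambda_kN^{3-p}$ and $A_N\le(2\Gamma N_{k-1})^3=o(B_N)$. Now apply (9).

For (c), put mass $\lambda_kN_k^{-p}$ at $-\mathrm{sign}(\kappa)\gamma_0N_k$. Put the remaining mass at the point that makes the mean zero. At $N=N_k$ and $\gamma=\gamma_0$,
$$A_N\ge\gamma_0^3\lambda_kN^{3-p},\qquad B_N\le\gamma_0^2N^{3-p}\sum_{j>k}\lambda_j=o(A_N).$$
Now apply (10).

For (d), integration of the tail gives $A_N\asymp B_N\asymp N^{3-\nu}$ and
$$\frac{B_N}{A_N}\to\frac{3-\nu}{(\nu-2)\gamma}.$$
Use (9) for $\nu$ near 2 and (10) for $\nu$ near 3. Lemma 3 supplies the matching bound on $|\mathcal E_N|$. ■

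**Remark 3.** By (8) and Chebyshev's inequality, $\mathcal E_N(\widehat\theta^{\rm Sy})=O(\sqrt N)$ for every white noise. So for Student noise with $\nu\in(2,\nu_0)$ degrees of freedom, the gain of GCV is of larger order than that of both SURE and the oracle. This is a precise sense in which GCV can benefit from not using $\sigma^2$. In the second case of (d), GCV loses an unbounded multiple of the oracle gain, while SURE keeps its limit $\sigma^4X$. Lemma 1 holds in both cases.

## 4. LOWER BOUNDS FOR VARIANCE-FREE ESTIMATORS

In this section, an estimator is a sequence of measurable functions of $Y$ that do not depend on $(\theta_0,\sigma)$. We call it *optimally tuned* at $(\theta_0,\sigma)$ if
$$b=\Phi^T\Phi(\widehat\theta-\widetilde\theta)\to\sigma^2\beta(\theta_0)\quad\text{in probability}.\tag{11}$$
By (2), this includes every regularized estimate whose hyperparameter converges to $\eta^*_{\rm y}$ in probability.

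### 4.1 Independent Noise

We call an estimator *invariant* if it depends on $Y$ only through $(\Phi^TY,Y^TY)$, or equivalently through $(\widehat\theta,\widehat\sigma)$. Rotation invariance was the motivation for GCV in Golub et al. (1979). SURE and empirical Bayes with the variance estimate $\widehat\sigma^2$ are also invariant.

Write $v=\sigma e$, where $e$ is i.i.d. with mean zero and variance one. Let $\mathcal O$ be a nonempty open set of pairs $(\theta_0,\sigma)$ on which Assumption 2 holds.

**Theorem 3.** Let Assumption 1 hold and let $\widetilde\theta$ be invariant.

(a) Fix a bounded law for $e$. If $\widetilde\theta$ is optimally tuned throughout $\mathcal O$, then
$$\liminf_{N\to\infty}\ \sup_{\mathcal O}\mathcal E_N(\widetilde\theta)\ \ge\ \sup_{\mathcal O}\,(\sigma^4X-2\mu_3\kappa).$$

(b) Suppose that $\widetilde\theta$ is optimally tuned throughout $\mathcal O$ for every bounded law, and that $\kappa\not\equiv0$ on $\mathcal O$. Then there is a law with $E|e|^p<\infty$ for all $p<3$ such that
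$$\limsup_{N\to\infty}\ \sup_{\mathcal O}\mathcal E_N(\widetilde\theta)=\infty .$$

**Remark 4.** By Theorem 1, GCV attains the bound in (a) on small balls. The estimator in (a) may know both $\mathcal O$ and the law of $e$. Thus knowing $\sigma$ up to any fixed positive tolerance does not remove the skewness term.

**Proof.** (a) Let $\varphi\ge0$ be smooth and compactly supported in $\mathcal O$, with $\int\varphi^2=1$. Since the support can be arbitrarily small, it suffices to prove
$$\liminf_{N\to\infty}\int\mathcal E_N\varphi^2\ge\int(\sigma^4X-2\mu_3\kappa)\varphi^2.\tag{12}$$

Put $Z=\epsilon/\sigma$, $U=\widehat\sigma/\sigma$ and $\Delta=\|Z\|+|U-1|$. These variables are bounded uniformly in $N$, and their law does not depend on $(\theta_0,\sigma)$. We have
$$U^2-1=\frac1N\sum_t\big(e(t)^2-1\big)+O(\|Z\|^2+1/N).$$
Rosenthal's inequality gives $E\Delta^5=O(N^{-5/2})$. Using $U-1=(U^2-1)/2+O(\Delta^2)$, we obtain
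$$NEZZ^T\to\Sigma^{-1},\qquad NE[Z(U-1)]\to\tfrac12(Ee^3)\Sigma^{-1}\bar\phi.\tag{13}$$
On the support of $\varphi$ we have $L\ge-\|\epsilon\|_N^2\ge-C$. Since $N^2\Pr(U<1/2)\to0$, the event $\{U<1/2\}$ can be discarded in proving (12).

For fixed $(Z,U)$, change variables to $x=\theta_0+\sigma Z$ and $s=\sigma U$. The Jacobian is $U$, and invariance means that $b=b_N(x,s)$. Define
$$\zeta=1\{U\ge1/2\}\,U^{-1}\varphi(x-sZ/U,\ s/U),\qquad f_N=E[U\zeta^2],\qquad m_N=NsE[Z\zeta^2].$$
By (1) and Tonelli's theorem, the remaining part of the average risk is
$$\int\big(b_N^T\Sigma_N^{-1}b_N\,f_N-2b_N^Tm_N\big)\,dx\,ds.\tag{14}$$
The integrand vanishes outside a fixed bounded set.

We first bound it from below. As $EZ=0$,
$$m_N=NsE[Z(\zeta-E\zeta)(\zeta+E\zeta)].$$
Hölder's inequality and $E\zeta^2\le2f_N$ give $\|m_N\|^2\le CN\|\zeta-E\zeta\|_{L^4}^2f_N$. Completing the square, the integrand in (14) is at least
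$$-CN\|\zeta-E\zeta\|_{L^4}^2 .$$
This expression is uniformly bounded, because $|\zeta-\varphi(x,s)|\le C\Delta$. Where $\varphi=0$, the gradient of $\varphi$ also vanishes. There $|\zeta|\le C\Delta^2$, and the expression tends to zero.

Next we identify the limit where $\varphi>0$. We have $f_N\to\varphi^2$ boundedly, and Taylor's formula gives
$$\zeta^2=\varphi^2-sZ^T\nabla_x(\varphi^2)-(U-1)\big(2\varphi^2+s\,\partial_s(\varphi^2)\big)+O(\Delta^2).$$
By (13),
$$m_N\to m=-s^2\Sigma^{-1}\nabla_x(\varphi^2)-\tfrac12(Ee^3)\Sigma^{-1}\bar\phi\,\partial_s(s^2\varphi^2).$$
Condition (11) and the consistency of $(\widehat\theta,\widehat\sigma)$ imply
$$\int_{\varphi>0}\min\{1,\|b_N-s^2\beta(x)\|\}\,f_N\to0.$$
Hence every subsequence has a further subsequence along which $b_N\to s^2\beta(x)$ almost everywhere on $\{\varphi>0\}$.

By Fatou's lemma, the lower limit of (14) is at least
$$\int\big(s^4\beta^T\Sigma^{-1}\beta\,\varphi^2-2s^2\beta^Tm\big).$$
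Integration by parts in $x$ and $s$ gives
$$\int s^2\beta^Tm=\int\big(s^4\mathrm{Tr}(\Sigma^{-1}D)+s^3(Ee^3)\kappa\big)\varphi^2,$$
which proves (12).

(b) Choose $\varphi$ supported where $\kappa$ has one sign. We treat $\kappa<0$; for $\kappa>0$, reflect the laws below.

Let $F_0$ be uniform on $\{-1,1\}$ and put $F_k=(1-\lambda_k)F_{k-1}+\lambda_kG_k$, with $0<\lambda_k\le2^{-k}$. Here $G_k$ is the two-point law with mean zero, variance one and third moment $1/\lambda_k$. Its support lies in $[-1,2/\lambda_k]$, so its $p$th absolute moment is at most $(2/\lambda_k)^{p-2}$ for $p\ge2$. The limit $F$ of the $F_k$ therefore has mean zero, variance one and all moments of order below three.

The third moment of $F_k$ is at least $k\prod_j(1-2^{-j})$. By (12), we can choose $N_k>N_{k-1}$ such that $\int\mathcal E_{N_k}\varphi^2\ge k/C-C$ under $F_k$. Choose all later weights so small that
$$\prod_{j>k}(1-\lambda_j)^{N_k}\ge1-1/N_k.$$
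At $N=N_k$, the law of the noise vector under $F$ then dominates $1-1/N$ times its law under $F_k$. Now $\mathcal E_N+Nn\sigma^2$ is the expectation of the nonnegative quantity $N\|\Phi(\widetilde\theta-\theta_0)\|^2$. Thus
$$\mathcal E_N^{F}\ge(1-1/N)\,\mathcal E_N^{F_k}-n\sigma^2.$$
Averaging against $\varphi^2$ and letting $k\to\infty$ proves (b). ■

**Remark 5.** Invariance cannot simply be omitted from (a). Suppose that the input and noise are bounded and $\bar\phi^T\Sigma^{-1}\bar\phi<1$. Regress the all-ones vector on $\Phi$ and scale the residual $w$ so that $\sum w_t=1$. Then $w_t=O(1/N)$ and $\Phi^Tw=0$. The statistic
$$s=\sum_tw_t\big(y(t)-\phi^T(t)\widehat\theta\big)^2$$
equals $\sum w_tv(t)^2+O(1/N)$ in every $L^k$. Hence $NE[s\epsilon]=\mu_3\sum w_t\psi_t+o(1)=o(1)$, and $\Pr(s<0)$ decays faster than any power of $N$. By Lemma 2, SURE with variance $|s|$ has $\mathcal E_N\to\sigma^4X$.

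### 4.2 General White Noise

If the white noise may be dependent, a lower bound holds without invariance, and also for inputs with mean zero.

**Theorem 4.** Let Assumptions 1 and 2 hold, let $0<\delta<1/7$, and put $\sigma_j^2=\sigma^2(1+j\delta)$ for $j=-1,0,1$. Suppose that an estimator $\widetilde\theta$ satisfies $b\to\sigma_j^2\beta$ in mean square under i.i.d. Gaussian noise of each variance $\sigma_j^2$. Then, for every $\rho_N\to0$, there is a white noise of variance $\sigma^2$ such that
$$\mathcal E_N(\widetilde\theta)\ge\rho_N\sqrt N\ \text{ infinitely often},\qquad\text{while}\qquad\mathcal E_N(\widehat\theta^{\rm Sy})\to\sigma^4X.$$
Almost surely, this noise coincides with an i.i.d. Gaussian sequence from some time on.

**Remark 6.** By (2), the hypothesis holds for every variance-free tuning rule that is consistent for $\eta_{\rm y}^*$ under Gaussian noise and keeps $\widehat c$ bounded away from zero. By (3), it also holds for GCV. The rate is the largest compatible with mean square convergence in (11): under any white noise, that convergence, (1) and $E\epsilon=0$ give $\mathcal E_N=o(\sqrt N)$.

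**Proof.** Divide time into blocks $(N_{k-1},N_k]$, to be chosen inductively. On block $k$, let $e_k$ be a standard Gaussian vector, and let $a_k$ be the normalized vector with entries $\phi^T(t)\Sigma^{-1}\beta$. Let $\iota_k$ be Bernoulli with mean $2^{-k}$. Take all these random variables independent, and define the noise on block $k$ by
$$V_k=\sigma a_ka_k^Te_k+\sigma\sqrt{1+\delta\chi_k}\,(I-a_ka_k^T)e_k,\qquad \chi_k=-\iota_k\,\mathrm{sign}(a_k^Te_k).$$

We have $E\chi_k=0$, and $(I-a_ka_k^T)e_k$ is independent of $(a_k^Te_k,\chi_k)$. So the noise is white with variance $\sigma^2$. By the Borel–Cantelli lemma, $V_k=\sigma e_k$ eventually.

Every linear form $w^TV_k$ has $L^4$ norm at most $C\|w\|$. Independence of the blocks therefore gives $E\|\epsilon\|^4=O(N^{-2})$, and the claim for SURE follows from (8).

Now fix the first $k-1$ blocks and let $N=N_k\to\infty$. Given $\chi_k=j$, the component of $V_k$ orthogonal to $a_k$ is isotropic Gaussian with variance $\sigma_j^2$. It is independent of the remaining $N_{k-1}+1$ coordinates $\xi$. Their law does not depend on $N$, and their density is at most $C_k\exp(-\|\xi\|^2/(2\sigma_1^2))$.

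Since $\delta<1/7$, we have $3\sigma_1^2<4\sigma_j^2$. The likelihood ratio of this conditional law with respect to i.i.d. Gaussian noise of variance $\sigma_j^2$ is therefore bounded in $L^4$. Hölder's inequality with exponents $4,4,2$ gives
$$E\big[\sqrt N\|\epsilon\|\,\|b-\sigma^2(1+\delta\chi_k)\beta\|\big]\to0 .$$

Drop the nonnegative term in (1), and use $E\epsilon=0$ and $E[\chi_kV_k]=-2^{-k}\sigma\sqrt{2/\pi}\,a_k$. This yields
$$\begin{aligned}
\frac{\mathcal E_N(\widetilde\theta)}{\sqrt N}&\ge-2\sigma^2\delta\,E\big[\chi_k\sqrt N\epsilon^T\beta\big]+o(1)\\
&\to2^{1-k}\delta\sigma^3\sqrt{2\beta^T\Sigma^{-1}\beta/\pi}>0 .
\end{aligned}$$
We can thus choose $N_k$ so large that the left side exceeds $\rho_{N_k}$. Later blocks do not affect this inequality. ■

## 5. AN EXAMPLE

### 5.1 Setup

Let $u(t)=\sqrt n$ when $n$ divides $t$, and $u(t)=0$ otherwise. Then $\Sigma=I_n$ and every entry of $\bar\phi$ is $n^{-1/2}$. For the ridge kernel, $\beta=n\theta_0/\|\theta_0\|^2$. Let $G_0(1)$ be the static gain, that is, the sum of the entries of $\theta_0$. Then
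$$W_y(P(\eta^*_{\rm y}))=-\frac{n^2\sigma^4}{\|\theta_0\|^2},\qquad X=\frac{n(4-n)}{\|\theta_0\|^2},\qquad \kappa=\frac{\sqrt n\,G_0(1)}{\|\theta_0\|^2}.$$

Table 1 evaluates Theorem 1 for $\theta_0=[0.8,0.4,0.4,0.2,0]^T$. The entries come from these formulas and are not simulated. The skewness $\mu_3/\sigma^3=\pm2$ is attained by centered exponential noise and its reflection, and also by two-point laws.

| $\sigma$ | Oracle | SURE | GCV, skewness $0$ | GCV, skewness $2$ | GCV, skewness $-2$ |
|---|---|---|---|---|---|
| 1 | −1 | −0.2 | −0.2 | −0.84 | 0.44 |
| 0.1 | −1 | −0.2 | −0.2 | −6.64 | 6.24 |
| 0.01 | −1 | −0.2 | −0.2 | −64.60 | 64.20 |

Table 1. Limit of $\mathcal E_N$ in units of the oracle gain. Positive entries are worse than LS.

### 5.2 Findings

Firstly, for $n\ge5$, SURE asymptotically beats LS in this example for every $\theta_0\ne0$ and every i.i.d. noise with $5/2$ moments.

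Secondly, GCV has the same limiting hyperparameter, but it can lose many times the oracle gain.

Lastly, for the two-point laws, Theorem 3 shows that no optimally tuned invariant estimator avoids this loss throughout a neighborhood of $(\theta_0,\sigma)$.

## 6. CONCLUSION

Under our assumptions, for i.i.d. noise with three moments, the equivalence of GCV and SURE extends to the excess MSE exactly when $\mu_3\kappa=0$. The exponent three cannot be lowered. For bounded i.i.d. noise, GCV is locally minimax among optimally tuned invariant estimators, so any loss against SURE is shared by that whole class. For general white noise, optimal tuning in mean square without knowledge of the variance can enlarge the excess MSE by a factor of almost $\sqrt N$.
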